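# The $M/PH/1/1$ Queue with a General Preemption Matrix: Tight Worst-Case Bounds on the Matrix-Exponential Order of Age and Peak Age

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributions of the Age of Information (AoI) and the Peak AoI (PAoI) are often computed in the form $\mathbf g e^{\mathbf Ax}\mathbf h$, whose order is the size of $\mathbf A$. For the bufferless $M/PH/1/1$ queue with $N$ sources, packet errors and a general preemption matrix, Doğan and Akar obtained such a form with order linear in $N$. We determine how far this order can be reduced.

First, for non-redundant service time representations, their order is minimal for almost all arrival rates and preemption matrices. Second, we allow a uniform error $\varepsilon$ in the violation probability. We fix a finite set of service and error laws and take the worst case over $N$, the arrival rates and the preemption matrix. If all service densities are positive at the origin, the order that is necessary and sufficient is $\Theta(\varepsilon^{-2/5})$ for AoI and $\Theta(\varepsilon^{-2/3})$ for PAoI. Otherwise it is $\Theta(\varepsilon^{-1})$ for AoI, and for small $\varepsilon$ no finite order suffices for PAoI. The approximants need not be monotone or non-negative. The worst-case examples have homogeneous service and let $N$ and the load grow.

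## 1 Introduction

In a status update system, the AoI of a source is the time since the generation of its latest delivered packet [1]. The PAoI is the value of the AoI just before a delivery [2]. Design requirements often limit the probability that these quantities exceed a threshold, so their distributions are needed. Matrix-analytical methods supply them, but the matrices grow with the system.

We study the model of Doğan and Akar [3], in which $N$ sources share a server with no waiting room:

- Source $n$ generates packets as a Poisson process of rate $\lambda_n>0$. A packet that finds the server idle enters service.
- A source-$m$ arrival replaces a source-$n$ packet in service with probability $P_{n,m}$, and is lost otherwise.
- Source-$n$ service times are of phase type (PH), with $\ell_n$ phases. A transmission fails with probability $e_n<1$, in which case it is repeated with probability $r_n$.

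Let $\Delta$ and $\Phi$ be the steady-state AoI and PAoI of source 1, and let $\ell_T=\sum_n\ell_n$. Theorem 1 of [3] expresses both densities in matrix-exponential form of order $\ell_T+\ell_1+1$. A remark there shows that, for homogeneous sources, the dependence on $N$ disappears under global preemption and under no preemption. We ask whether such a reduction, exact or approximate, exists for a general preemption matrix.

We obtain the following answers.

- **No exact reduction exists in general.** If the service representations are non-redundant, the order $\ell_T+\ell_1+1$ is minimal for almost all $(\boldsymbol\lambda,\mathbf P)$, even under homogeneous service (Theorem 1).
- **The best approximate reduction is determined up to constant factors.** Fix finitely many service and error laws. The table gives the least order that approximates the violation probability uniformly within $\varepsilon$ for every $N$, $\boldsymbol\lambda$ and $\mathbf P$ (Theorem 2). Any matrix-exponential function is allowed as an approximant.

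| Service densities at the origin | AoI | PAoI |
|---|---|---|
| all positive | $\Theta(\varepsilon^{-2/5})$ | $\Theta(\varepsilon^{-2/3})$ |
| at least one zero | $\Theta(\varepsilon^{-1})$ | infinite for small $\varepsilon$ |

The lower bounds rest on the fact that, in heavy load, the preemption matrix can make the other sources act as a timer. The upper bounds in the first row rest on an estimate for the inter-delivery time transform that is uniform in $N$, $\boldsymbol\lambda$ and $\mathbf P$.

Section 2 reviews earlier work, and Section 3 develops the approximation tools. Section 4 analyzes the queue and proves both theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Related Work

### 2.1 Single-source Queueing Models

The reference [4] gives a general formula for the AoI distribution in terms of the delay and PAoI distributions. Matrix-exponential forms for the $PH/PH/1/1$ and $M/PH/1/2$ queues are obtained in [5] through Markov fluid queues.

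### 2.2 Multi-source Queueing Models

Mean ages under global preemption are derived in [6]. Transforms of the AoI in multi-source $M/G/1/1$ queues are given in [7] for three deterministic preemption rules and in [8] for a probabilistic one. The authors of [9] obtain the distributions for the $M/M/c/c$ system with $O(c^3)$ states for any number of sources. As in the reductions of [3], the other sources then matter only through their total rate. These works construct representations. We know of no earlier lower bound on the order for the model of [3], and of no upper bound for general $\mathbf P$ that is independent of $N$.

### 2.3 Matrix-exponential Order and Approximation

He and Zhang [10] compute the order of a given distribution from Hankel matrices. Maiorov showed that the best $m$-term trigonometric approximation of $|\sin x|$ has error of order $m^{-3/2}$; see the account in [11]. This phenomenon underlies our exponents.

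We borrow three analytic tools:

- an inequality of DeVore and Temlyakov [12], with the dyadic allocation of terms customary in that subject [11];
- a pointwise inequality of Borwein and Erdélyi for exponential sums [13], whose short proof we include;
- the classical complex-variable proof of Kolmogorov's weak-type inequality [14].

## 3 Preliminaries

For a random variable $X\ge0$, we write $\bar F_X(x)=\Pr\{X>x\}$ and $X^*(s)=E[e^{-sX}]$. The equilibrium variable $X_e$ has density $\bar F_X/E[X]$. The norm $\|\cdot\|$ is the supremum over $[0,\infty)$, and $x_+=\max(x,0)$. The constant $C$ may change from line to line, and in this section it is absolute.

### 3.1 Phase-type Distributions and Matrix-exponential Functions

The law $PH(\boldsymbol\sigma,\mathbf S)$ has density $\boldsymbol\sigma e^{\mathbf Sx}\boldsymbol\nu$, where $\mathbf S$ is a nonsingular sub-generator and $\boldsymbol\nu=-\mathbf S\mathbf 1$. We always assume $\boldsymbol\sigma\mathbf 1=1$. The representation is *non-redundant* if the degree of its rational transform equals its number of phases.

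Let $\mathcal M_k$ be the set of real functions $\mathbf ge^{\mathbf Ax}\mathbf h$ with $\mathbf A$ of size $k$. Then $\mathcal M_j+\mathcal M_k\subset\mathcal M_{j+k}$. Define
$$d_k(\varphi)=\inf_{f\in\mathcal M_k}\|\varphi-f\|,\qquad d_k(X)=d_k(\bar F_X).$$
The quantity $d_k$ is 1-Lipschitz in $\varphi$ and does not depend on the unit of time.

The *order* of $X$ is the least $k$ with $\bar F_X\in\mathcal M_k$. It equals the degree of $X^*$. If this order is at most $K$, then by Kronecker's theorem (see [10]) it equals $K$ if and only if
$$\det\left(\frac{E[X^{i+j+1}]}{(i+j+1)!}\right)_{0\le i,j<K}\ne0. \tag{1}$$

### 3.2 Lower Bounds on the Approximation Error

**Lemma 1.** *Let $k\ge1$.*

*(i) Let $p\in\{1,2\}$. If $\varphi(x)-\beta(x-1)_+^p$ is a polynomial of degree at most $p$ on $[0,2]$, then $d_k(\varphi)\ge|\beta|(192k)^{-p}/(48\sqrt k)$.*

*(ii) For each $\delta>0$ there is $\rho\in(0,1/4]$, depending only on $k$ and $\delta$, such that every $f\in\mathcal M_k$ satisfies $|f(1-t)-f(1+t)|\le\delta\|f\|$ for some $t\in[\rho,1/4]$.*

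*(iii) If $M=k+1$, $\theta_j=25^{2j}$ and $\varphi(x)=\frac1M\sum_{j=1}^Me^{-\theta_jx}$, then $d_k(\varphi)\ge1/(12M)$.*

*Proof.* The translates of $f\in\mathcal M_k$ span a translation-invariant space $\mathcal V$ of analytic functions, of dimension at most $k$. Let $\mathbf u(y)$ list the values at $y$ of a basis of $\mathcal V$ that is orthonormal in $L^2[0,1/2]$. Since $\int_0^{1/2}|\mathbf u|^2\le k$, the set
$$\Omega=\{y\in[0,1/2]:|\mathbf u(y)|\le2\sqrt k\}$$
has measure at least $1/4$. The Cauchy–Schwarz inequality at a point of $\Omega$, followed by a translation, gives the inequality of [13] in the form
$$|v(x)|\le2\sqrt k\,\|v\|_{L^2[x-1/2,\,x+1/2]},\qquad v\in\mathcal V. \tag{2}$$

(i) Let $\varepsilon=\|\varphi-f\|$ and $h=1/(192k)$. Let $v\in\mathcal V$ and $v_0$ be the forward differences of $f$ and $\varphi$ of order $p+1$ and step $h$. Then $|v-v_0|\le8\varepsilon$.

On $[0,2-3h]$, the function $v_0$ is a multiple of a B-spline. It vanishes outside $[1-(p+1)h,1]$, is bounded by $2|\beta|h^p$, and equals $\beta h^p$ at $1-ph$. Applying (2) at that point,
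$$|\beta|h^p-8\varepsilon\le2\sqrt k\left(2|\beta|h^p\sqrt{3h}+8\varepsilon\right)=\tfrac12|\beta|h^p+16\sqrt k\,\varepsilon .$$
Hence $|\beta|h^p\le48\sqrt k\,\varepsilon$.

(ii) Cover the ball of radius $2\sqrt k$ in $\mathbb R^k$ by $n=n(k,\delta)$ Borel sets of diameter at most $\delta$. The preimage under $\mathbf u$ of one of them has measure at least $1/(4n)$ in $\Omega$. It therefore contains points $y<y'$ with
$$t:=(y'-y)/2\ge1/(16n)=:\rho.$$
Every $v\in\mathcal V$ satisfies $|v(y)-v(y')|\le\delta\|v\|_{L^2[0,1/2]}$. Take $v(x)=f(x+1-(y+y')/2)$.

(iii) For bounded $f$ with Laplace transform $\hat f$, and for $s>0$, put
$$\mathcal Lf(s)=s\,(s\hat f(s))'=\int_0^\infty f(x)(1-sx)\,se^{-sx}dx .$$
Then $|\mathcal Lf|\le(2/e)\|f\|\le\|f\|$. Moreover, $\mathcal L\varphi(s)=\frac1M\sum_j s\theta_j/(s+\theta_j)^2$.

Consider the points $s=25^i$ with $1\le i\le2M+1$. For even $i$, $\mathcal L\varphi\ge1/(4M)$. For odd $i$,
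$$\mathcal L\varphi\le\tfrac2M(25^{-1}+25^{-3}+\cdots)<1/(12M).$$
If $\|f-\varphi\|<1/(12M)$, then $\mathcal Lf-1/(6M)$ alternates in sign at these points and has at least $2k+2$ zeros. For $f\in\mathcal M_k$, however, it is a non-zero rational function whose numerator has degree at most $2k$. ∎

### 3.3 Upper Bounds on the Approximation Error

We use the following result of [12], also stated in [11, Eq. (2.6)]. Consider a real trigonometric polynomial of degree at most $n$ whose coefficients have absolute sum $a$. For $1\le m\le n$, it can be approximated uniformly by one with $m$ terms, with error at most
$$C\,a\,m^{-1/2}\big(\ln(1+n/m)\big)^{1/2}. \tag{3}$$
For $j\in\mathbb Z$, let $I_j=[j-\frac12,j+\frac12)$.

**Lemma 2.** *Let $v:\mathbb R\to\mathbb C$ be measurable, and let $b_j=\sup_{I_j}|v|$ satisfy $\#\{j:b_j>y\}\le1/y$ for all $y>0$. For $p\in\{1,2\}$, the function*
$$\varphi(t)=\operatorname{Re}\int_{\mathbb R}\frac{v(\omega)}{(1-i\omega)^p}\,e^{(-1+i\omega)t}d\omega$$
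*satisfies $d_k(\varphi)\le Ck^{-p-1/2}$ for all $k\ge1$.*

*Proof.* The $u$-th largest of the $b_j$ is at most $1/u$. By Cauchy–Schwarz, $\sum_jb_j(1+|j|)^{-p}\le C$. Expanding $e^{i(\omega-j)t}$ in powers of $t$ on each $I_j$ gives the absolutely convergent series
$$\varphi(t)=\sum_{n\ge0}2^{-n}\,\frac{t^ne^{-t}}{n!}\,\varphi_n(t),\qquad \varphi_n(t)=\operatorname{Re}\sum_jc_{j,n}e^{ijt}, \tag{4}$$
where
$$c_{j,n}=\int_{I_j}\frac{v(\omega)\,(2i(\omega-j))^n}{(1-i\omega)^p}\,d\omega,\qquad |c_{j,n}|\le Cb_j(1+|j|)^{-p}.$$

We claim that, for every integer $m\ge0$, each $\varphi_n$ has a trigonometric approximant with at most $Cm$ terms and error at most $C(m+1)^{-p-1/2}$. For $m=0$, take zero.

For $m\ge1$, keep the terms with $|j|\le m$, and also the terms with $b_j>1/m$, of which there are at most $m$. Divide the rest into blocks $2^lm<|j|\le2^{l+1}m$, $l\ge0$. The coefficients in block $l$ have absolute sum at most
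$$C(2^lm)^{-p}\sum_{u\le2^{l+1}m}\min(1/m,1/u)\le C(l+1)(2^lm)^{-p}.$$
Approximate this block with $\lfloor2^{-l}m\rfloor$ terms. By (3), the error is at most the last bound multiplied by $C(2^l(l+1)/m)^{1/2}$. This also holds, trivially, when $2^l>m$ and no term is used. Summing over $l$ proves the claim.

Apply the claim to $\varphi_n$ with $m=\lfloor2^{-n/3}k\rfloor$. Since $t^ne^{-t}/n!\le1$ and $(p+\frac12)/3<1$, the total error in (4) is at most
$$C\sum_n2^{-n}(2^{-n/3}k)^{-p-1/2}\le Ck^{-p-1/2}.$$
The product of $t^ne^{-t}$ and a sinusoid lies in $\mathcal M_{2n+2}$. The total order is thus at most $C\sum_n(n+1)2^{-n/3}k\le Ck$. Rescaling $k$, and using $\|\varphi\|\le C$ for small $k$, completes the proof. ∎

**Lemma 3.** *If $X$ has a non-increasing density on $(0,\infty)$, then $d_{3k}(X)\le C/k$.*

*Proof.* By Khinchin's representation, $\bar F_X(x)=E[(1-x/V)_+]$ for some random variable $V>0$. Replace $V$ by a uniform choice among its $k$ quantiles of levels $(i-\frac12)/k$. The integrand is monotone in $V$ with values in $[0,1]$, so the error is at most $1/k$.

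Suppose that $k_j\ge1$ of these quantiles lie in $[2^j,2^{j+1})$. They contribute $(k_j/k)\varphi_j(2^{-j}x)$, where $\varphi_j$ is an average of functions $(1-x/v)_+$ with $1\le v<2$. Put
$$\chi(z)=\frac{\varphi_j(-\ln z)-z}{z(1-z)}.$$
This function is Lipschitz on $[0,1]$ with an absolute constant:

- On $[0,e^{-2}]$ it equals $-1/(1-z)$.
- On $[e^{-1},1]$ it is an average of the smooth functions $1/z+\ln z/(vz(1-z))$.
- In between, the numerator is Lipschitz and the denominator is bounded below.

Jackson's theorem gives a polynomial $\pi_j$ of degree at most $k_j$ with $|\chi-\pi_j|\le C/k_j$. With $z=e^{-x}$, the function $z+z(1-z)\pi_j(z)$ lies in $\mathcal M_{k_j+2}$. It differs from $\varphi_j(x)$ by at most $(C/k_j)\min(x,1/x)$.

Adding these approximants gives order at most $3k$ and error at most
$$\frac Ck\sum_j\min(2^{-j}x,2^j/x)\le \frac{4C}{k}.\qquad∎$$

## 4 Order Analysis of the Multi-source Preemptive $M/PH/1/1$ Queue

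### 4.1 Renewal Structure

The *type* of source $n$ is the tuple $(\boldsymbol\sigma^{(n)},\mathbf S^{(n)},e_n,r_n)$. We call it *regular* if $\boldsymbol\sigma^{(n)}\boldsymbol\nu^{(n)}>0$, that is, if its service density is positive at the origin.

Retransmissions can be merged into the service time by adding $e_nr_n\boldsymbol\nu^{(n)}\boldsymbol\sigma^{(n)}$ to $\mathbf S^{(n)}$. A completed service then succeeds with probability
$$q_n=\frac{1-e_n}{1-e_nr_n},$$
independently of its duration. Merging multiplies the density at the origin by $1-e_nr_n>0$ and applies a Möbius map to the transform. It therefore preserves regularity and non-redundancy, and we assume from now on that it has been done.

Let $G_n$ be the service time transform. Set
$$\bar G_n(z)=\frac{1-G_n(z)}z,\quad w_{nm}=\lambda_mP_{n,m},\quad\bar\lambda_n=\sum_mw_{nm},\quad\lambda=\sum_n\lambda_n,\quad q=q_1 .$$

Every source-1 delivery leaves the server idle, so these deliveries form a renewal process. The inter-delivery time $Y$ is PH with $\ell_T+1$ phases, namely the idle state and all service phases. The system time $D$ of a delivered packet has transform $G_1(s+\bar\lambda_1)/G_1(\bar\lambda_1)$ and is independent of the following cycle. During that cycle the age rises from $D$ to $D+Y$. The renewal-reward theorem gives the standard decompositions into independent summands
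$$\Phi\overset d=D+Y,\qquad\Delta\overset d=D+Y_e. \tag{5}$$

We have $\bar F_{D+X}=\bar F_D+f_D*\bar F_X$, where $f_D$ is the density of $D$. Replacing $\bar F_X$ by an element of $\mathcal M_k$ yields an element of $\mathcal M_{k+\ell_1}$, through the usual block triangular matrix, and convolution with $f_D$ does not increase the error. Hence
$$d_{k+\ell_1}(\Phi)\le d_k(Y),\qquad d_{k+\ell_1}(\Delta)\le d_k(Y_e). \tag{6}$$

Let $y_n(s)$ be the transform of the time from the start of a source-$n$ service to the next source-1 delivery, and let $z_n=s+\bar\lambda_n$. Conditioning on the first event gives
$$(s+\lambda)Y^*=\sum_n\lambda_ny_n,\qquad y_n=G_n(z_n)\,\xi_n+\bar G_n(z_n)\sum_mw_{nm}y_m, \tag{7}$$
where $\xi_1=q+(1-q)Y^*$ and $\xi_n=Y^*$ for $n\ge2$.

### 4.2 The Exact Order

**Theorem 1.** *Fix $N$ and the types of the sources, with non-redundant service representations. For all $(\boldsymbol\lambda,\mathbf P)$ outside the zero set of a non-zero polynomial, both $\Delta$ and $\Phi$ have order exactly $K=\ell_T+\ell_1+1$.*

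*Proof.* By (5), both orders are at most $K$, and the determinants (1) are rational functions of the variables $\lambda_n$ and $w_{nm}$. The substitution $w_{nm}=\lambda_mP_{n,m}$ is birational, so it suffices to find one point where neither determinant vanishes. We may use any non-negative rates for which the chain defining $Y$ is absorbed from every state, even if $w_{nm}>\lambda_m$.

Take $\lambda_N=\lambda>0$ and $w_{n,n-1}=\theta_n>0$ for $n\ge2$, with all other rates zero. Write $G_n=a_n/b_n$ in lowest terms. Then $\bar G_n=c_n/b_n$, where $c_n(z)=(b_n(z)-a_n(z))/z$ is a polynomial coprime to $b_n$. Put
$$U(s)=a_1(s)\prod_{n\ge2}\theta_nc_n(s+\theta_n),\qquad V(s)=\prod_{n\ge2}b_n(s+\theta_n).$$
We have $U(0)\ne0$. Choose the $\theta_n$ outside finitely many hyperplanes so that $U$ and $b_1V$ are coprime.

Solving (7) gives
$$Y^*=\frac{q\lambda U}{Q},\qquad Q=b_1V\,(s+\lambda-\lambda W)-(1-q)\lambda U,$$
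where $W=\sum_{n\ge2}G_n(z_n)\prod_{m>n}\theta_m\bar G_m(z_m)$. The product $VW$ is a polynomial, and $Q$ has degree $\ell_T+1$. At $\lambda=0$, the polynomial $Q=sb_1V$ is coprime to $U$. Fix $\lambda>0$ small enough that $Q$ remains coprime to $U$.

Since $D^*=a_1/b_1$,
$$\Phi^*=\frac{q\lambda\,a_1U}{b_1Q},\qquad \Delta^*=\frac{a_1\,(Q-q\lambda U)/s}{E[Y]\;b_1Q}.$$
Neither $a_1$ nor $U$ vanishes at a root of $b_1Q$. The polynomial $Q-q\lambda U$ is divisible by $s$. It equals $-q\lambda U\neq0$ at the roots of $Q$ and $-\lambda U\neq0$ at the roots of $b_1$. Both fractions are therefore in lowest terms and have degree $K$. ∎

**Remark 1.** For these parameters, no method can write either density as $\mathbf ge^{\mathbf Ax}\mathbf h$ with a smaller matrix than that of [3]. In particular, the $N$-independent reductions of [3] are destroyed by arbitrarily small perturbations of $(\boldsymbol\lambda,\mathbf P)$.

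### 4.3 Construction of Worst-case Systems

Fix one type, with transform $G$, success probability $q$ and density $\kappa$ at the origin. Call a law an *attainable AoI law* if it is a weak limit of time-rescaled AoI laws of systems whose sources all have this type. Define attainable PAoI laws in the same way. Both sets are weakly closed.

**Lemma 4.** *(a) If $\kappa>0$, there are continuous attainable AoI and PAoI laws such that, with $c=q/e$ and for $0\le x\le2$,*
$$\bar F_\Delta(x)=1-cx+\tfrac12c^2(x-1)_+^2,\qquad\bar F_\Phi(x)=1-c(x-1)_+ . \tag{8}$$

*(b) If $\kappa=0$, the geometric law on $\{1,2,\dots\}$ with parameter $q$ is an attainable PAoI law. Every equally weighted mixture of finitely many distinct exponential laws is an attainable AoI law.*

*Proof.* Let $Z\sim PH(\boldsymbol\alpha,\mathbf T)$ be arbitrary, with phases $2,\dots,N$ and exit vector $\mathbf t$. We assign one source to each phase. For large $L$, take $\lambda_1=L$, and for $n,m\ge2$ take
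$$\lambda_n=L+\alpha_nL^2,\qquad P_{n,n}=1,\qquad P_{n,1}=t_n/L,\qquad P_{n,m}=T_{n,m}/\lambda_m\quad(m\ne n).$$
The first row of $\mathbf P$ is zero, except that $P_{1,1}=1$ in case (a).

Let $\psi=G/\bar G$. Then $1/\bar G(z)=z+\psi(z)$, and $\psi(z)\to\kappa$ as $z\to\infty$. Dividing the second equation of (7) by $\bar G(z_n)$ cancels the self-preemption term:
$$\Big(s+\psi(z_n)+\sum_{m\ne n}w_{nm}\Big)y_n=\psi(z_n)\xi_n+\sum_{m\ne n}w_{nm}y_m .$$
If $P_{n,n}=1$, then $\psi(z_n)\to\kappa$ as $L\to\infty$, locally uniformly in $s$. With $\mathbf y=(y_2,\dots,y_N)^T$, the equations therefore converge to
$$Y^*=\boldsymbol\alpha\mathbf y,\qquad((s+\kappa)\mathbf I-\mathbf T)\mathbf y=\kappa Y^*\mathbf 1+\mathbf t\,y_1,$$
together with $y_1=\kappa\xi_1/(s+\kappa)$ in case (a) and $y_1=G(s)\xi_1$ in case (b). The respective solutions are
$$Y^*=\frac{q\kappa Z^*(s+\kappa)}{s+q\kappa Z^*(s+\kappa)},\qquad\qquad Y^*=\frac{qZ^*(s)G(s)}{1-(1-q)Z^*(s)G(s)}. \tag{9}$$
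The limiting system is nonsingular for $s\ge0$ and in a complex neighborhood of $0$. Thus both $Y^*$ and $E[Y]$ converge, and so does $Y_e^*=(1-Y^*)/(sE[Y])$.

(a) Choose the time unit so that $\kappa=1$. Here $D^*=G(s+L)/G(L)\to1$, so the limits of $Y$ and $Y_e$ are attainable PAoI and AoI laws.

Let $Z$ be Erlang with mean 1 and let its order grow. Then $Y^*\to ce^{-s}/(s+ce^{-s})$ and $E[Y]=1/(qZ^*(1))\to1/c$. The limiting $\bar F_Y$ has Laplace transform $1/(s+ce^{-s})$, so
$$\bar F_Y(x)=1+\sum_{j\ge1}\frac{(-c)^j(x-j)_+^j}{j!}.$$
This formula and $\bar F_{Y_e}(x)=1-c\int_0^x\bar F_Y$ give (8).

(b) Replace $Z$ by $\tau Z$, divide all times by $\tau$, and let $\tau\to\infty$. Then
$$D\to0,\qquad Y^*\to \frac{qZ^*}{1-(1-q)Z^*},\qquad E[Y]\to \frac{E[Z]}q.$$
Letting $Z$ tend to the constant 1 gives the geometric PAoI law.

For the mixture with rates $\theta_1,\dots,\theta_M$, it suffices to obtain $Y^*=W$, where $W(s)=\sum_jp_j\theta_j/(s+\theta_j)$ and the probabilities $p_j$ are proportional to $\theta_j$. This requires
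$$Z^*=\frac{W}{q+(1-q)W}.$$
We check that this is a hyperexponential transform, which is clear for $q=1$. For $q<1$, the function $W$ decreases on each real interval free of poles. It takes the value $-q/(1-q)$ once in the interval immediately to the left of each pole. Hence $Z^*$, which has degree $M$, has $M$ simple negative poles with residues $W/((1-q)W')>0$. Finally, $Z^*(0)=1$ and $Z^*(\infty)=0$. ∎

### 4.4 A Uniform Bound on the Inter-delivery Transform

From now on, $\mathcal T$ is a finite non-empty set of types. Constants may depend on $\mathcal T$, but not on $N$, $\boldsymbol\lambda$ or $\mathbf P$.

The hazard rate of a regular type is bounded away from zero. Indeed, for $x\le1$ its density is at least $e^{-\max_j|S_{j,j}|}\boldsymbol\sigma\boldsymbol\nu$. For $x\ge1$ the density is at least $\min_j(e^{\mathbf S}\boldsymbol\nu)_j>0$ times the survival function. If all types in $\mathcal T$ are regular, we may therefore choose the time unit so that all hazard rates are at least 1.

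**Lemma 5.** *Suppose that all types in $\mathcal T$ have hazard rates at least 1. For every system with types in $\mathcal T$, there is $\eta\in\{1/4,1/65\}$ with the following properties.*

*(i) $Y^*$ has no pole on $\operatorname{Re}s=-\eta$, and at most one pole, counted with multiplicity, to the right of this line.*

*(ii) The numbers $b_j=\sup_{\omega\in I_j}|Y^*(\eta(-1+i\omega))|$ satisfy $\#\{j:b_j>y\}\le C/y$ for all $y>0$.*

*Proof.* We realize the system with an independent unit-rate Poisson clock, each tick of which completes the service in progress, if there is one. Services also complete on their own, with their hazard rates reduced by 1. This does not change the law of the system, and the server is idle after every tick.

*Step 1: the poles.* Start from the idle state and let $R$ be the first tick. Define
$$A_0(s)=E[e^{-sY};Y\le R],\quad B(s)=E[e^{-sR};R<Y],\quad\Gamma(s)=E[e^{-sR};Y\le R].$$
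These functions are analytic in $\operatorname{Re}s>-1$. Regeneration at $R$ gives
$$Y^*=\frac{A_0}{1-B},\qquad 1-B=\frac s{1+s}+\Gamma .$$
Let $\vartheta=\Pr\{Y\le R\}$.

If $\vartheta\le1/32$, take $\eta=1/4$. For $\operatorname{Re}s\ge-\eta$, Cauchy–Schwarz gives $|\Gamma|\le(\vartheta E[e^{R/2}])^{1/2}\le1/4$. On the line $\operatorname{Re}s=-\eta$, and for large $|s|$, we have $|s/(1+s)|\ge1/3$. By Rouché's theorem, $1-B$ has exactly one zero to the right of the line. On the line, $|1-B|\ge1/12$.

If $\vartheta>1/32$, take $\eta=1/65$. For $\operatorname{Re}s\ge-\eta$,
$$|B|\le1-\vartheta+E[e^{\eta R}-1]\le1-\tfrac1{64}.$$

In both cases (i) holds, and $|Y^*|\le64|A_0|$ on the line.

*Step 2: domination by a function with positive real part.* Let $A_1$ be defined like $A_0$, but starting from the beginning of a source-1 service. Let $T$ be the time until a source-1 service next begins. Define $H$ and $J$ as $E[e^{-sT};T<R]$, starting respectively from the idle state and from the preemption of a source-1 packet. A self-preemption gives $T=0$, and we put $J=0$ if $\bar\lambda_1=0$.

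Until time $R$, the system agrees with one that has no clock and is independent of $R$. Thus $H$ and $J$ have the form $E[e^{-(s+1)T'};T'<\infty]$. They are analytic with modulus at most 1 in $\operatorname{Re}s>-1$.

Write $w=\bar\lambda_1$, and evaluate $G=G_1$, $\bar G=\bar G_1$ and $\psi=G/\bar G$ at $z=s+w$. Then $A_0=HA_1$ and
$$A_1=qG+(1-q)(G-\bar G)A_0+w\bar GJA_1 .$$
The three terms correspond to a success, a failed completion not caused by the clock, and a preemption. Using $1=G+z\bar G$, we obtain
$$\big(s+1+w(1-J)\big)A_1=q\psi+(\psi-1)\big((1-q)A_0-A_1\big). \tag{10}$$

We show that the right side is bounded by $C$ on $\operatorname{Re}s\ge-1/4$. There, $|A_0|,|A_1|\le E[e^{R/4}]=4/3$.

To bound $\psi$, let $\tilde G$ be the transform of the possibly defective source-1 service time with reduced hazard rate. For $\operatorname{Re}z\ge-1/4$,
$$|(z+1)\bar G(z)|=|1-\tilde G(z+1)|\ge1-\tilde G(3/4)>0 .$$
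The rational function $(z+1)G(z)$ is finite at infinity and has no poles in $\operatorname{Re}z>-1$. Hence $|\psi|\le C$. It follows from (10) that, on the line $\operatorname{Re}s=-\eta$,
$$|Y^*|\le C|\Pi|,\qquad\text{where }\ \Pi(s)=\frac1{s+1+w(1-J(s))}. \tag{11}$$

*Step 3: the weak-type estimate.* In $\operatorname{Re}s>-1$, the function $\Pi$ is analytic, has positive real part, and equals $1/s+O(|s|^{-2})$ at infinity. For $y>0$, Cauchy's theorem on large right half-discs gives
$$\int_{\mathbb R}\operatorname{Re}\frac{\Pi}{\Pi+y}(-\eta+iu)\,du=\frac\pi y .$$
The integrand is non-negative, and it is at least $1/2$ where $|\Pi|\ge y$. That part of the line therefore has length at most $2\pi/y$.

The Schwarz–Pick lemma gives $|\Pi'|\le\operatorname{Re}\Pi/(1-\eta)\le\frac43|\Pi|$ on the line. Thus $|\Pi|$ varies by a factor less than 2 on any segment of length $\eta$. Consequently, $|\Pi|$ can exceed $y$ on at most $4\pi/(\eta y)$ disjoint segments of that length. Together with (11), this proves (ii). ∎

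### 4.5 The Approximate Order

Let $k_\Delta(\varepsilon)$ be the least $k$ such that $d_k(\Delta)\le\varepsilon$ for every system with types in $\mathcal T$, whatever its $N$, $\boldsymbol\lambda$ and $\mathbf P$. Put $k_\Delta(\varepsilon)=\infty$ if there is no such $k$, and define $k_\Phi(\varepsilon)$ likewise. The preceding lemmas determine both quantities.

**Theorem 2.** *Let $\mathcal T$ be a finite non-empty set of types. As $\varepsilon\to0$, the following hold with constants that depend only on $\mathcal T$.*

*(a) If all types are regular, then*
$$k_\Delta(\varepsilon)=\Theta(\varepsilon^{-2/5}),\qquad k_\Phi(\varepsilon)=\Theta(\varepsilon^{-2/3}).$$

*(b) If some type, with success probability $q$, is not regular, then*
$$k_\Delta(\varepsilon)=\Theta(\varepsilon^{-1}),\qquad k_\Phi(\varepsilon)=\infty\quad\text{for every }\varepsilon<q/2 .$$

*All lower bounds already hold for systems whose sources share a single type.*

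*Proof. Upper bounds in (a).* As functions of $x\in\mathbb R$, $\Pr\{Y>x\}$ and $E[(Y-x)_+]$ have two-sided Laplace transforms $Y^*(s)/(-s)^p$, with $p=1$ and $p=2$ respectively. For small $\delta>0$, they are given by the absolutely convergent integrals
$$\frac1{2\pi i}\int_{\operatorname{Re}s=-\delta}\frac{Y^*(s)}{(-s)^p}\,e^{sx}ds .$$
Move the contour to $\operatorname{Re}s=-\eta$. By Lemma 5(i), the residues contribute at most one real exponential. The remaining integral is
$$\frac{\eta^{1-p}}{2\pi}\int_{\mathbb R}\frac{Y^*(\eta(-1+i\omega))}{(1-i\omega)^p}\,e^{(-1+i\omega)\eta x}d\omega .$$
By Lemma 5(ii), Lemma 2 applies to it after division by a constant.

Now $\bar F_{Y_e}(x)=E[(Y-x)_+]/E[Y]$. The exit rates of the chain defining $Y$ are at most $\max_j\nu^{(1)}_j$, so $1/E[Y]\le C$. Therefore
$$d_{k+1}(Y)\le Ck^{-3/2},\qquad d_{k+1}(Y_e)\le Ck^{-5/2},$$
and (6) gives both upper bounds.

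*Lower bounds in (a).* Weak convergence to a continuous distribution function is uniform. Hence the supremum of $d_k$ over all systems is at least $d_k$ of any continuous attainable law. Lemma 1(i), applied to (8), gives
$$\sup d_k(\Delta)\ge k^{-5/2}/C,\qquad\sup d_k(\Phi)\ge k^{-3/2}/C .$$

*AoI in (b).* The density of $Y_e$ is non-increasing, so Lemma 3 and (6) give $d_{3k+\ell_1}(\Delta)\le C/k$. Lemmas 4(b) and 1(iii) give $\sup d_k(\Delta)\ge1/(12(k+1))$.

*PAoI in (b).* Suppose that $k_\Phi(\varepsilon)=k<\infty$. Fix $\varepsilon'\in(\varepsilon,q/2)$ and $\delta>0$, and take $\rho$ from Lemma 1(ii). For every time-rescaled system, there is $f\in\mathcal M_k$ within $\varepsilon'$ of $\bar F_\Phi$, and $\|f\|\le2$. Lemma 1(ii) and the monotonicity of $\bar F_\Phi$ give
$$\bar F_\Phi(1-\rho)-\bar F_\Phi(1+\rho)\le2\varepsilon'+2\delta .$$
Along systems approaching the geometric law of Lemma 4(b), the left side tends to $q$. This is a contradiction for small $\delta$. ∎

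**Remark 2.** The constant in $d_{3k+\ell_1}(\Delta)\le C/k$ is absolute, so this bound holds for arbitrary heterogeneous sources. For $q=1$, the threshold $q/2$ in (b) cannot be raised, because the constant function $1/2$ lies in $\mathcal M_1$.

**Remark 3.** The reductions in [3] replace the queue by a smaller auxiliary queue. For PAoI in case (a), this approach cannot reach the optimal order. Yao [15] proved that $f(x)/x^{k-1}$ is non-increasing for every PH density $f$ with $k$ phases. Its distribution function therefore satisfies $F(1+1/k)\le eF(1)$. Being within $\varepsilon$ of the PAoI law in (8) then forces $c/k-\varepsilon\le e\varepsilon$. Hence a PH approximant, and in particular an auxiliary queue, needs $\Omega(1/\varepsilon)$ phases in the worst case. A general matrix-exponential formula needs only order $O(\varepsilon^{-2/3})$.

## 5 Examples

### 5.1 Exact Order with Erlang Service

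Let all sources have the same Erlang-4 service law, as in one of the experiments of [3], with no errors. Under global preemption, the reduction of [3] gives order at most 13 for every $N$. By Theorem 1, the order is $4N+5$ for almost all rates and preemption matrices. This is 17 for three sources and 405 for one hundred.

### 5.2 A Worst-case $M/M/1/1$ Family

Let all service times be exponential with rate 1, with no errors. Take $\lambda_2=L+L^2$ and $\lambda_n=L$ for $n\ne2$. Let $P_{n,n}=1$ for all $n$ and
$$P_{2,3}=P_{3,4}=\dots=P_{N-1,N}=P_{N,1}=(N-1)/L,$$
with all other entries zero.

Let $L\to\infty$ and then $N\to\infty$. In the limit, every busy period begins with source 2 and, if it lasts long enough, passes to source 1 after exactly one time unit. The age laws converge to (8) with $c=1/e$. The breakpoint at $x=1$ alone forces the exponents $2/5$ and $2/3$, and Theorem 2 shows that no preemption matrix forces larger ones.

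### 5.3 Impact of the Service Law

Exponential and hyperexponential laws are regular, whereas Erlang laws with two or more phases are not. For the latter, rapid self-preemption suppresses completions, so the timer formed by the other sources can run for arbitrarily many service times. Without errors, changing the common service law from exponential to Erlang-2 raises the worst-case PAoI error at order $k$ from $\Theta(k^{-3/2})$ to exactly $1/2$.

## 6 Conclusions

For non-redundant service representations, the solution of Doğan and Akar has minimal order at almost all parameter values. For any fixed finite set of source types, we found the worst-case order needed for uniform accuracy $\varepsilon$, up to constant factors. Its growth rate depends only on whether the service densities are positive at the origin.

The constants have not been optimized, and the upper bounds concern the size of the approximating formula rather than the effort of finding it. We have not determined the sharp rates under a bound on the load, or when the approximant must itself be a probability distribution.
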